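# Select Often, Pay Once: Minimax Universality Regret Along a Greedy Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature engineering selects many features from one sample, but the Universality Regret bound of Leng, Ghosh and Motani covers a single selection from a fixed baseline. We extend it to the whole greedy path and determine the price of doing so. Let $\rho$ be the Rademacher complexity of one step and $b$ the annealed entropy of its candidate features. For every bounded loss and selector class, our procedure ChainFE makes $T$ selections, each with regret $\widetilde O(\rho+n^{-1/2}+Tb/n)$ plus the original mismatch term. Selector complexity is therefore paid only once, up to logarithms, and the cost $\sqrt{Tb/n}$ of a union bound is replaced by its square. When the one-step complexity on $m$ points is at most $\sqrt{d/m}$, we show that the minimax regret is, up to logarithms,
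$$\sqrt{d/n}+\min\bigl\{Tb/n,\ \sqrt{b/n},\ \sqrt{Td/n},\ (d/n)^{1/3}\bigr\}.$$
The lower bound holds for all procedures, including randomized ones that inspect the entire search tree before choosing.

## 1. Introduction

The theory of greedy feature engineering (FE) stops short of the algorithm it motivates. Leng, Ghosh and Motani [11] measure a selected feature by its *Universality Regret*: the gain it forgoes relative to the best candidate, averaged over downstream model classes $\mathcal H_D\sim\mathcal D$. For a selector class $\mathcal H_F$, a grammar $\mathcal G$ and a loss in $[0,1]$, their Theorem 9 bounds this regret by
$$4\mathfrak R_n(\ell\circ\mathcal H_F\circ\mathcal G)+2L_H\,\mathbb E_{\mathcal D}\bigl[d_{H,P}(\mathcal H_F,\mathcal H_D)\bigr]+2\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
The proof needs a baseline that is independent of the sample. From the second greedy step onwards, this fails.

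The standard repairs lose a power of the number of steps $T$. Fresh data at each step, or a union bound over paths, costs $\sqrt T$. Differential privacy costs $T^{1/4}$ [2]. With early stopping these give rates $n^{-1/3}$ and $n^{-2/5}$, whereas one step has rate $n^{-1/2}$.

We recover the one-step rate for grammars of moderate entropy, and we prove that no procedure can recover it for all grammars. The results rest on three ideas.

1. **Balancing a chain of blocks.** Blocks of the sample are reweighted until neighbors agree. Overfitting decays geometrically along the chain, so the last block remains a valid test set.

2. **Corrections at every scale.** We test the increments of a chaining decomposition. At each scale, a correction makes more progress than it costs to describe. This lets us handle infinite selector classes through their Rademacher complexity alone.

3. **Search trees that consume samples invisibly.** In our hard instance, every useful selection makes sample points worthless for later steps. Looking ahead does not reveal a way to avoid this.

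**Related Work.** Appendix A discusses earlier results and the ideas we borrow.

## 2. Theory of Repeated Selection

Throughout, the sample consists of $n$ independent copies of $(X,Y)\sim P$, and $\ell\in[0,1]$. We write $Pf=\mathbb E_Pf$. The letters $K,c$ denote positive universal constants that may change between lines. All suprema and choices are assumed measurable.

### 2.1. Universality Regret Along a Path

**Definition 1 (Paths and Gains)** *A path is a list $\pi=(g_1,\dots,g_t)$ of features added to a baseline $B$. It can be extended by any member of a known nonempty set $\mathcal G_\pi$. For a model class $\mathcal H$, whose members are functions of the feature values, put*
$$r_{\mathcal H}(\pi)=\inf_{h\in\mathcal H}\mathbb E\,\ell\bigl(Y,h(B,g_1,\dots,g_t)\bigr),\qquad \Delta(g,\mathcal H\mid\pi)=r_{\mathcal H}(\pi)-r_{\mathcal H}(\pi g).$$

A fixed grammar is the case $\mathcal G_\pi=\mathcal G$. Dependence on $\pi$ allows candidates built from earlier selections. We assume that $\mathcal H_F$ can ignore an added feature. This is used only for reporting gains and for early stopping.

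**Definition 2 (Path Regret)** *A procedure with horizon $T$ outputs $g_1,g_2,\dots$ for $T$ steps, or stops earlier. Stopping counts as a final step that selects a null feature of gain zero. With $\pi_t=(g_1,\dots,g_t)$, the path regret is*
$$\mathcal R_{\rm path}=\max_t\ \mathbb E_{\mathcal H_D\sim\mathcal D}\Bigl[\sup_{g\in\mathcal G_{\pi_{t-1}}}\Delta(g,\mathcal H_D\mid\pi_{t-1})-\Delta(g_t,\mathcal H_D\mid\pi_{t-1})\Bigr].$$
*The selector regret is the same quantity with $\mathcal H_D=\mathcal H_F$.*

For $T=1$, this is the Universality Regret of [11].

**Definition 3 (One-Step Quantities)** *Let $\mathcal Q_\pi$ be the class of functions $\ell(y,h(B,\pi,g))$ with $h\in\mathcal H_F$ and $g\in\mathcal G_\pi$. Write $\mathfrak R_m(\mathcal Q)=\mathbb E\sup_{q\in\mathcal Q}\frac1m\sum_{i\le m}\sigma_iq(X_i,Y_i)$, with independent random signs $\sigma_i$. Let $\rho$ and $b$ satisfy, for every fixed path $\pi$ of length less than $T$,*
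$$\mathfrak R_n(\mathcal Q_\pi)\le\rho,\qquad \log\mathbb E\,\bigl|\{(g(X_1),\dots,g(X_n)):g\in\mathcal G_\pi\}\bigr|\le b.$$
*The mismatch is $\mathfrak m=2\sup_\pi\mathbb E_{\mathcal D}\sup_{g\in\mathcal G_\pi}|\Delta(g,\mathcal H_D\mid\pi)-\Delta(g,\mathcal H_F\mid\pi)|$.*

Here $\rho$ is the complexity in (1). If the regularity condition of [11] holds at every baseline, then $\mathfrak m$ is at most the middle term of (1). For a finite grammar we may take $b=\log|\mathcal G|$, and $b$ is also finite for infinite VC classes of binary features.

**Theorem 4 (Path Regret and One-Step Complexity)** *Let $\delta\in(0,1)$. Put $I=(T-1)\bigl(b+\log(16T/\delta)\bigr)$, with $I=0$ when $T=1$, and $\Lambda=\log(e+I)$. Given $\rho,b,T,\delta$, the deterministic procedure ChainFE satisfies, with probability at least $1-\delta$,*
$$\mathcal R_{\rm path}\le\varepsilon_T+\mathfrak m,\qquad \varepsilon_T=K\Lambda^3\left(\rho+\sqrt{\frac{\log(e/\delta)}n}+\frac In\right).\tag{2}$$
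*On the same event, its selector regret is at most $\varepsilon_T$, and it reports the $\mathcal H_F$-gain of each selected feature to within $\varepsilon_T$.*

**Remark 5 (Capacity Is Paid Once)** *For $T=1$ we have $\Lambda=1$, so (2) recovers (1) up to a constant in the statistical terms. For larger $T$, the factor multiplying $\rho$ is polylogarithmic. The only term that grows linearly with $T$ is of order $1/n$ and does not involve $\mathcal H_F$.*

### 2.2. Optimality via Minimax Analysis

**Definition 6 (Admissibility)** *A problem consists of $B$, $\ell$, $\mathcal H_F$ and the sets $\mathcal G_\pi$, all known to the procedure. A distribution $P$ is $(d,b)$-admissible if, for every path of length less than $T$, the entropy bound of Definition 3 holds and $\mathfrak R_m(\mathcal Q_\pi)\le\sqrt{d/m}$ for all $m\le n$.*

**Theorem 7 (Minimax Path Regret)** *Let $n\ge2$, $T\ge1$, $1\le d\le n$ and $1\le b\le\infty$. Put*
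$$\varepsilon^*=\sqrt{\frac dn}+\min\left\{\frac{Tb}n,\ \sqrt{\frac bn},\ \sqrt{\frac{Td}n},\ \Bigl(\frac dn\Bigr)^{1/3}\right\}.\tag{3}$$

*(a) Every problem has a deterministic procedure with $\mathbb E\mathcal R_{\rm path}\le K\varepsilon^*\log^4(n+1)+\mathfrak m$ for all admissible $P$ and all $\mathcal D$.*

*(b) There is a problem with squared loss in which, for $\mathcal H_D=\mathcal H_F$ and hence $\mathfrak m=0$, every randomized procedure has $\mathbb E\mathcal R_{\rm path}\ge c\,\varepsilon^*/\log(n+1)$ for some admissible $P$.*

*If $b=\infty$ and $d\ge\log(n+1)$, both bounds hold without the logarithmic factors.*

**Remark 8 (Rademacher Complexity Alone Is Not Enough)** *With no bound on $b$, the optimal rate for long paths is $(d/n)^{1/3}$, attained by using fresh data at every step. Hence no procedure satisfies (1) along the whole path in general, and the entropy term in (2) cannot be dropped. The instance that forces the minimum in (3) uses a linear selector with nonnegative weights summing to at most one.*

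**Remark 9 (Scope)** *The results are statistical: ChainFE searches nets that can be exponentially large. We do not reduce the mismatch term. The hard instance uses very large, path-dependent candidate sets, so it proves optimality in terms of $b$ rather than $\log|\mathcal G|$. For $b=\infty$, it also works with a fixed grammar.*

## 3. ChainFE: Methods

This section summarizes the procedure. Appendix B gives its exact definition.

**ChainFE Algorithm Summary:**

1. **Partition:** Split half the sample into a reference block and a chain of $O(\Lambda)$ further blocks. Split the other half into $T-1$ batches.
2. **Multiscale Tests:** At the current path, use the reference block to build nets of $\mathcal Q_\pi$. Differences between successive nets are the test functions.
3. **Balancing:** While two neighboring blocks disagree on a test function, adjust their weights to reduce the disagreement.
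4. **Shortlisting:** Keep one candidate for each pattern of values on the next batch.
5. **Selection:** Estimate risks from the reference block and the first reweighted block. Add the best shortlisted feature, and return to Step 2 with the current weights.

## 4. Comparisons

Table 1 compares guarantees for a finite grammar. The first three rows apply existing tools to (1).

Table 1: **Selector regret for $\mathfrak R_m\le\sqrt{d/m}$ and $b=\log|\mathcal G|$.** Logarithmic factors are omitted.

| Method | $T$ steps | With early stopping |
|---|---|---|
| Fresh data at each step | $\sqrt{Td/n}$ | $(d/n)^{1/3}$ |
| Union bound over paths | $\sqrt{d/n}+\sqrt{Tb/n}$ | $\sqrt{d/n}+(b/n)^{1/3}$ |
| Private selection [2] | $\sqrt{d/n}+T^{1/4}\sqrt{b/n}$ | $\sqrt{d/n}+(b/n)^{2/5}$ |
| **ChainFE** | $\sqrt{d/n}+Tb/n$ | $\sqrt{(d+b)/n}$ |

By Theorem 7, the better of the first and last rows is minimax optimal over admissible problems, up to logarithms. When $b\le d$, an entire path with early stopping has the same rate as one selection.

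## Appendix A. Related Work

**Universality Regret.** The one-step notion, and the reduction from downstream regret to selector regret plus mismatch, are due to [11]. We use that reduction unchanged.

**Reusable Holdouts.** Description-length arguments for data reuse appear in [3, 6]. Bassily et al. [2] use differential privacy to answer adaptive minimization queries, which is the closest general tool for our setting. The leaderboard rates $n^{-1/3}$ [3] and $n^{-2/5}$ [8] exploit the fact that a bounded risk can improve substantially only a few times. Our stopping rule uses the same fact. Bounding the number of corrections by a potential follows the pattern of [9].

**Recent Bounds for Scalar Queries.** A mechanism of Lyu, as reported in [5], answers $k$ adaptive statistical queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha+\alpha^{-4})$ samples. Gribelyuk et al. [7] study whether $\widetilde O(\sqrt k/\alpha+\alpha^{-2})$ samples suffice. We claim nothing new for scalar queries. One of our steps minimizes over a whole function class, whose net at accuracy $\rho$ can have $e^{\Omega(n)}$ elements. Even an optimal scalar mechanism cannot afford to query such a net.

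**Lower Bounds.** Identifying and disabling sample points round by round is the idea of [10, 14], and [12] treats bounded numbers of rounds. The use of thresholds to expose a sample point is inspired by [4]. In the adaptive lower bounds, an analyst who knows $P$ supplies queries that the mechanism cannot foresee. See [13] for the difficulty of removing this advantage. Our problem has no such analyst: all future candidates can be evaluated on the sample in advance. Lemma 13 is designed to withstand this.

## Appendix B. Extended Methodology and Theoretical Details

### B.1. Parameters

For a sufficiently large universal constant $K_0$, set
$$\Gamma=2I+3,\quad L=\lfloor\log_2(I+1)\rfloor+2,\quad \lambda=\log(64\Gamma^3/\delta),\quad x=I+\lambda,\quad m=\Bigl\lfloor\frac n{2(L+2)}\Bigr\rfloor,$$
$$\tau=K_0\Bigl(\frac{n\rho}m+\frac xm+\sqrt{\frac\lambda m}\Bigr),\quad v=\min\Bigl\{1,\frac{m\tau^2}x\Bigr\},\quad J=\lfloor\log_4(1/v)\rfloor,\quad \eta_k=\frac{4^k\tau}{18}.$$
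By Jensen's inequality, $m\mathfrak R_m$ is nondecreasing in $m$. Hence $\mathfrak R_m(\mathcal Q_\pi)\le n\rho/m$.

Let $E$ denote the expression in parentheses in (2). We have $L\le K\Lambda$ and $\lambda\le K\Lambda\log(e/\delta)$, so $\tau\le K\Lambda E$ whenever $m\ge\lambda$. If $m<\lambda$, $n<2(T-1)$ or $\tau>1$, then $\Lambda E\ge c$ and Theorem 4 is trivial. We exclude these cases.

Since $m\tau\ge x$ and $m\tau^2\ge\lambda\ge1$, we have $v\ge\max\{\tau,1/(I+1)\}$. It follows that
$$\tau\le v\le4^{-J}<4v,\qquad J+1\le L\le\Gamma-1,\qquad \eta_k\le\tfrac1{18}\ \ (k\le J).\tag{4}$$
Also $T\le I+1$.

Take disjoint blocks $S_*,S_0,\dots,S_L$ of size $m$, with empirical measures $P_*,P_0,\dots,P_L$. If $T>1$, take $T-1$ further disjoint batches of size $s=\lfloor n/(2(T-1))\rfloor$.

### B.2. Nets and Links

At a path $\pi$, for $0\le k\le J$, let $\mathcal N_k$ be a maximal subset of $\mathcal Q_\pi$ with pairwise $L^2(P_*)$ distances greater than $2^{-k}$. Then $\mathcal N_0=\{q_0\}$ is a singleton.

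The *links* of scale $0$ are $\pm q_0$. For $k\ge1$, the links of scale $k$ are $\pm(q-q')$, where $q\in\mathcal N_k$ and $q'$ is its nearest point in $\mathcal N_{k-1}$. All choices and orderings are fixed functions of $(\pi,S_*)$.

For $q\in\mathcal Q_\pi$, let $\bar q$ be its nearest point in $\mathcal N_J$. Then $\bar q$ is a sum of $J+1$ links, and $P_*(q-\bar q)^2\le4v$.

### B.3. Balancing and Selection

Maintain functions $f_0,\dots,f_L$, initially zero, and write $y_j(\phi)=P_j[(1+f_j)\phi]$. The procedure runs in *ticks*, and halts if it would need more than $\Gamma$ of them.

In a tick, it looks for the smallest $j<L$ such that $y_j(\phi)-y_{j+1}(\phi)>\tau$ for some current link $\phi$. If one exists, it takes the first such link, of scale $k$, and *updates pair $j$*:
$$f_j\leftarrow f_j-\eta_k\phi,\qquad f_{j+1}\leftarrow f_{j+1}+\tfrac12\eta_k\phi.\tag{5}$$

Otherwise it selects a feature. Define
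$$\hat y(q)=y_0(\bar q)+P_*(q-\bar q),\qquad q\in\mathcal Q_\pi.$$
Estimate $r_{\mathcal H_F}(\pi g)$ and $r_{\mathcal H_F}(\pi)$ by the infimum of $\hat y$ over the corresponding loss functions. Select a shortlisted $g$ whose estimated risk is within $1/n$ of the infimum over the shortlist. Report the difference of the two estimates as its gain.

At step $t<T$, the shortlist has one representative for each restriction of $\mathcal G_\pi$ to batch $t$, truncated to at most $8Te^b/\delta$ members. At step $T$, it is all of $\mathcal G_\pi$.

### B.4. Standard Inequalities

Besides symmetrization, contraction, and the inequalities of McDiarmid, Massart and Doob, we use three published results. Here $\widehat P$ and $\widehat{\mathfrak R}$ are the empirical measure and empirical Rademacher complexity on $m$ points.

**Fact 10** ([1], Theorem 2.1 and Lemma A.4) *Let $\mathcal F$ consist of $[-1,1]$-valued functions of variance at most $u$, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$, for either fixed sign:*
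$$\sup_{f\in\mathcal F}\pm(\widehat P-P)f\le K\Bigl(\mathfrak R_m(\mathcal F)+\sqrt{\frac{ux}m}+\frac xm\Bigr),\qquad \widehat{\mathfrak R}(\mathcal F)\le K\Bigl(\mathfrak R_m(\mathcal F)+\frac xm\Bigr).$$

**Fact 11** (Sudakov minoration for Bernoulli processes; [15], Chapter 6) *If $\mathcal F$ contains $N$ functions bounded by $1$ with pairwise $L^2(\widehat P)$ distances at least $r$, then $\widehat{\mathfrak R}(\mathcal F)\ge c\min\{r\sqrt{(\log N)/m},\,r^2\}$.*

**Fact 12** ([16], Theorem 4.2) *Suppose a class of sets has, in expectation, at most $e^b$ restrictions to $2s$ independent points. With probability at least $1-\delta'$, every set in the class that misses a sample of size $s$ has probability at most $4(b+\log(4/\delta'))/s$.*

## Appendix C. Proofs

**Proof** [Theorem 4]

**1. Reduction.** Replacing $\mathcal H_D$ by $\mathcal H_F$ in both gains of Definition 2 shows that $\mathcal R_{\rm path}$ is always at most the selector regret plus $\mathfrak m$.

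Condition on the batches until Step 6. The shortlists then define a fixed tree of possible paths of length at most $T-1$. It has at most $(16Te^b/\delta)^{T-1}=e^I$ nodes.

**2. Regularity of the links.** Fix a node $\pi$, and let $\phi$ range over $\mathcal Q_\pi-\mathcal Q_\pi$. The functions $\tau\phi^2/\max\{\tau,P\phi^2\}$ take values in $[0,1]$ and have variance at most $\tau$. They lie in the convex hull of the class $\{\phi^2\}$, which contains $0$. By contraction, their complexity is at most $4n\rho/m$. For large $K_0$, Fact 10 bounds their deviations by $\tau/2$. Thus
$$|(P_j-P)\phi^2|\le\tfrac12\max\{\tau,P\phi^2\},\qquad j\in\{*,0,\dots,L\}.\tag{6}$$
Since $vx/m\le\tau^2$, Fact 10 also gives, on the reference block,
$$\sup_{P\phi^2\le8v}|(P_*-P)\phi|\le K\tau,\qquad \widehat{\mathfrak R}(\mathcal Q_\pi)\le K\tau/K_0,\tag{7}$$
with $K$ independent of $K_0$. These bounds hold at all nodes, except with probability $e^I(2L+6)e^{-x}\le\delta/8$. Call this event $\mathcal E_1$.

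On $\mathcal E_1$, (6) gives $P\phi^2\le\max\{\tau,2P_*\phi^2\}$. A link of scale $k\ge1$ has $P_*\phi^2\le4\cdot4^{-k}$, so (4) and (6) yield
$$P_j\phi^2\le12\cdot4^{-k}.\tag{8}$$
This is also true at scale $0$. In the same way $P(q-\bar q)^2\le8v$, and therefore
$$|(P_*-P)(q-\bar q)|\le K\tau\qquad(q\in\mathcal Q_\pi).\tag{9}$$

Put $c_k=m\tau\eta_k/24=m\tau^24^k/432$. Apply Fact 11 with $r=2^{-k}$. Since $r^2\ge\tau$, (7) rules out the second term of the minimum when $K_0$ is large. The first term then gives $\log|\mathcal N_k|\le Km\tau^24^k/K_0^2$. Also $m\tau^2\ge K_0^2\lambda$. For large $K_0$ we conclude that
$$|\mathcal N_k|\le e^{c_k/2},\qquad c_k\ge2\lambda.\tag{10}$$

**3. Every update raises a potential.** Define
$$\Phi_j(f)=(P-P_j)f-\tfrac12P_jf^2,\qquad \Psi=\sum_{j=0}^L2^j\Phi_j(f_j).$$
For real $u$,
$$\Phi_j(f_j+u\phi)-\Phi_j(f_j)=u\bigl(P\phi-y_j(\phi)\bigr)-\tfrac12u^2P_j\phi^2.$$
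In the update (5), the two terms containing $P\phi$ cancel. By (8), $\Psi$ increases by at least
$$2^j\eta_k\bigl(\tau-9\eta_k4^{-k}\bigr)=2^j\eta_k\tau/2.$$
Let $A_j$ be the sum of the step sizes $\eta_k$ used so far at pair $j$, with $A_{-1}=A_L=0$. Put $W=\sum_j2^jA_j$. On $\mathcal E_1$, at all times,
$$\Psi\ge\tau W/2.\tag{11}$$

**4. Description length caps the potential.** Let $f$ be fixed with $|f|\le1$. The inequality $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$ gives $e^{-f/2-f^2/4}\le1-f/2$. Hence
$$\mathbb E\,e^{m\Phi_j(f)/2}\le e^{mPf/2}(1-Pf/2)^m\le1.\tag{12}$$

Fix $j\in\{0,\dots,L\}$ and condition on every block except $S_j$. The *record* of block $j$ lists the updates made so far at pairs $j-1$ and $j$. Each entry specifies its tick, pair, scale and link index. For $j=0$, the record also names the node at which its last update occurred.

The record determines $f_j$ without access to $S_j$. To see this, replay the run up to the last listed update.

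- At a listed tick, perform the listed update.
- At an unlisted tick, update the smallest violating pair other than $j-1,j$, if there is one. These tests do not use $S_j$.
- If there is none, move to the next node. For $j\ne0$, this node is computed from $S_*$, $S_0$ and $f_0$. For $j=0$, it is read from the named node's path.

This replay agrees with the actual run by induction on the tick.

Give an entry of scale $k$ cost $c_k$, and allow only link indices up to $2e^{c_k/2}$. On $\mathcal E_1$, all actual entries are allowed. By (10), the sum of $e^{-\text{cost}}$ over allowed entries is at most
$$\sum_{k=0}^J4\Gamma e^{-c_k/2}\le4\Gamma^2e^{-\lambda}=\frac{\delta}{16\Gamma}.$$
The corresponding sum over nonempty lists is therefore at most $\delta/(8\Gamma)$. For $j=0$, charge an additional $I$ for naming the node.

Apply (12) and Markov's inequality to every allowed record whose replay is well defined and gives $|f_j|\le1$. Then sum over records and blocks. On an event $\mathcal E_2$ of probability at least $1-\delta/8$, the quantity $m\Phi_j(f_j)/2$ is at most the cost for all such records. An empty record gives $\Phi_j=0$.

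Consequently, on $\mathcal E_1\cap\mathcal E_2$, whenever all $|f_j|\le1$,
$$\Psi\le\frac{2I}m+\frac\tau{12}\sum_{j=0}^L2^j(A_{j-1}+A_j)=\frac{2I}m+\frac{\tau W}4.\tag{13}$$

**5. The last block is never updated.** On $\mathcal E_1\cap\mathcal E_2$, we claim that always
$$W\le\frac{8I}{m\tau}\le\frac12.$$
The second inequality holds for large $K_0$, and the first holds initially. If it holds before an update, then afterwards $|f_j|\le\sum_iA_i\le\frac12+\frac1{18}$. Thus (11) and (13) both apply, and they restore the claim.

An update at pair $j$ adds at least $2^j\tau/18$ to $W$. So the sum of $2^j$ over all updates is at most $144I/(m\tau^2)\le I$. There are at most $T+I<\Gamma$ ticks, and the run completes. Since $2^{L-1}>I$, pair $L-1$ is never updated and $f_L=0$.

The run therefore coincides with a modified run that never tests pair $L-1$. That run is independent of $S_L$ and visits at most $T$ nodes. By symmetrization and McDiarmid's inequality, except with probability $2Te^{-\lambda}\le\delta/8$, each of its nodes satisfies
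$$\sup_{q\in\mathcal Q_\pi}|(P_L-P)q|\le2n\rho/m+\sqrt{\lambda/(2m)}\le\tau.$$

When a feature is selected, neighboring blocks agree to within $\tau$ on every link. Summing over links and blocks gives $|y_0(\bar q)-P_L\bar q|\le(J+1)L\tau$. Together with (9),
$$\sup_{q\in\mathcal Q_\pi}|\hat y(q)-Pq|\le\alpha:=KL^2\tau\le K\Lambda^3E.$$
Thus reported gains have error at most $2\alpha$, and each selection is within $2\alpha+1/n$ of the best on its shortlist.

**6. The shortlists.** For $t<T$, the path $\pi_{t-1}$ is independent of batch $t$. Condition on this path, and fix a candidate $g^*$ whose gain is within $1/n$ of the supremum.

By Markov's inequality, truncation occurs with probability at most $\delta/(8T)$. Apply Fact 12 to the sets $\{g\ne g^*\}$, with $\delta'=\delta/(8T)$. Outside these two failure events, the shortlist contains a $g'$ with
$$P(g'\ne g^*)\le4\bigl(b+\log(32T/\delta)\bigr)/s\le KI/n.$$
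Replacing $g^*$ by $g'$ changes the risk of every model by at most this probability. The selector regret is therefore at most $2\alpha+2/n+KI/n\le\varepsilon_T$. All failure probabilities sum to less than $\delta$. ■

**Proof** [Theorem 7(a)]

**1. Early stopping.** Fix $\varepsilon\in[\varepsilon^*,1]$ and put $T'=\min\{T,\lceil1/\varepsilon\rceil\}$. Suppose a procedure with horizon $T'$ has selector regret and gain-reporting error at most $\varepsilon$. Stop, discarding the current feature, at the first reported gain of at most $2\varepsilon$.

Every accepted feature lowers $r_{\mathcal H_F}\in[0,1]$ by more than $\varepsilon$, so fewer than $1/\varepsilon$ are accepted. The procedure thus either stops or completes $T$ steps. At a stop, the best gain is at most $4\varepsilon$. Its selector regret for horizon $T$ is therefore at most $4\varepsilon$.

Take $\delta=1/n$, so that failure adds at most $1/n\le\varepsilon^*$ to the expectation. It remains to achieve accuracy $\varepsilon=K\varepsilon^*\log^4(n+1)$ for $T'$ steps. If this $\varepsilon$ exceeds $1$, there is nothing to prove. Note that $T'\le2/\varepsilon$ and $T'\le\lceil\sqrt n\rceil$.

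**2. The minimum in (3) is one of its first two terms.** Then $b\le n$ and $T'b/n\le2\varepsilon^*$. For horizon $T'$, we get $\Lambda\le K\log(n+1)$ and $I/n\le K\varepsilon^*\log(n+1)$. Theorem 4 gives the required accuracy.

**3. The minimum is one of its last two terms.** Then $\sqrt{T'd/n}\le2\varepsilon^*$. Maximize the empirical gain on $\lfloor n/T'\rfloor$ fresh points at each step. Symmetrization and McDiarmid's inequality give accuracy
$$K\sqrt{T'(d+\log(n+1))/n},$$
which suffices. If $b=\infty$ and $d\ge\log(n+1)$, this case applies with $\varepsilon=K\varepsilon^*$. ■

For the lower bound, we construct a random binary array with one column for each non-root node of a tree. Its rows will be the members of the population.

**Lemma 13 (A Tree That Consumes Rows)** *Let $N>t\ge0$ be integers, and let $\zeta\in(0,1)$ be rational. There is a finite rooted tree with all leaves at depth $t$ and non-root nodes $V$, together with a random array $\Xi\in\{0,1\}^{[N]\times V}$ and random positive integer types on $V$, such that:*

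*(i) In every realization, each internal node $w$ has a set $O_w\subset[N]$ of dead rows, with $|O_w|$ equal to its depth. Outside $O_w$, the column of a child of type $j$ indicates the first $j$ elements of $[N]\setminus O_w$. Every type $1,\dots,N-|O_w|$ occurs among the children.*

*(ii) Fix $S\subset[N]$, any possible value of the rows $\Xi_S$, and any leaf. Conditionally on that value, with probability at least $1-t\zeta$, at most $|S|$ nodes on the path to the leaf have type greater than $1$.*

**Proof** We use induction on $t$, keeping all probabilities rational. The case $t=0$ is trivial.

**1. Construction.** Let $V'$ be the non-root nodes of the tree for $(N-1,t-1)$, and put $\omega=\zeta2^{-|V'|-1}$. Generate a random *branch* as follows.

- Draw a type $j\in[N]$ with probability proportional to $\omega^j$. The top node has column $\mathbf 1\{i\le j\}$.
- Draw an array and types from the construction for $(N-1,t-1)$. Place its rows, in order, in positions $[N]\setminus\{j\}$.
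- Fill row $j$ on $V'$ with independent fair bits. This row is dead within the branch.

There are finitely many branches, each with rational probability. List them with integer multiplicities proportional to these probabilities. Give the root one child for each list entry, and assign entries to children by a uniformly random bijection. Property (i) follows by induction.

**2. Conditioning.** Let $w$ be the child of the root above the given leaf. Given $\Xi_S$, the bijection is uniform among those compatible with the observed rows. The entry at $w$ is therefore uniform among entries with the observed restriction. So it has the law of one random branch, conditioned only on its own rows in $S$.

Let $i$ be the largest row of $S$ with a $1$ in column $w$, and let $i=1$ if there is none. The types compatible with this column are $i$ and those $j>i$ for which $S\cap(i,j]=\emptyset$.

For such $j$, each element of $S\setminus\{i\}$ has the same rank in $[N]\setminus\{j\}$ as in $[N]\setminus\{i\}$. The observed entries of these rows on $V'$ thus have the same probability $p_0>0$ under both types. The likelihood of all observed entries is at most $p_0$ under type $j$, and at least $p_02^{-|V'|}$ under type $i$. Hence
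$$\Pr(\text{type of }w\ne i\mid\Xi_S)\le2^{|V'|}\sum_{l\ge1}\omega^l\le\zeta.$$

**3. Induction.** Given type $i$, the fair bits in row $i$ are independent of the rest of the branch. The part below $w$ therefore follows the smaller construction, conditioned on the rows corresponding to $S\setminus\{i\}$. Except with probability $(t-1)\zeta$, the rest of the path has at most $|S\setminus\{i\}|$ types greater than $1$.

If $i\in S$, counting $w$ gives at most $|S|$ in total. If $i\notin S$, then $i=1$ and $w$ does not count. ■

**Proof** [Theorem 7(b)]

We give one problem for each summand of (3) and use whichever yields the larger bound. In both, $\ell$ is the squared loss and $B$ is empty. We draw $P$ from a finite prior on admissible distributions, so it suffices to bound the average regret.

**1. The term $\sqrt{d/n}$.** Let $X=(U_1,U_2)$ be uniform on $[2n^2]^2$. Let $Y=\varphi(U_\theta)$, where $\theta\in\{1,2\}$ and the balanced function $\varphi:[2n^2]\to\{0,1\}$ are chosen uniformly. The first candidates are $U_1$ and $U_2$. Afterwards, only the zero feature is offered.

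Let $\mathcal H_F$ contain all functions with values in $[\frac12-a,\frac12+a]$, where $a=\frac12\sqrt{d/n}$. The complexity is at most $2a\le\sqrt{d/m}$ for $m\le n$, and the entropy is at most $\log2$.

Feature $U_\theta$ has gain $a-a^2\ge a/2$, and the other has gain zero. With probability at least $1/2$, neither coordinate repeats in the sample. Given this event, the sample is independent of $\theta$. The expected regret is thus at least $a/8$.

**2. Parameters for the second term.** Put $b'=\lfloor(b-1)/\log(n+1)\rfloor$, with $b'=\infty$ if $b=\infty$. If $b'=0$, then $\sqrt{b/n}\le K\sqrt{d\log(n+1)/n}$, and Step 1 suffices. Otherwise $b'\ge b/(3\log(n+1))$. Define
$$\varepsilon_0=\min\bigl\{Tb'/n,\ \sqrt{b'/n},\ \sqrt{Td/n},\ (d/n)^{1/3}\bigr\}\in[1/n,1].$$
It is enough to force expected regret $c\varepsilon_0$.

Take $t=\min\{T,\lceil1/\varepsilon_0\rceil\}\le n$ and $\varepsilon=\varepsilon_0/2$. For either value of $t$,
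$$\varepsilon\le\min\{tb'/n,\ \sqrt{td/n},\ 1/t\}.$$
Now set
$$M=\min\{b',\lceil n/t\rceil\},\qquad p=\frac{Mt}{8n},\qquad a=\frac\varepsilon{64p},\qquad N=8nt.$$
Then $\varepsilon/8\le p\le1/4$, and
$$a\le\frac18,\qquad ap\le\frac1{64t},\qquad a^2pM\le\frac d{512}.\tag{14}$$

**3. The problem.** Draw independent arrays $\Xi^1,\dots,\Xi^M$ from Lemma 13, with $\zeta=1/(4Mt)$. The input space is $\{\perp\}\cup([M]\times\{0,1\}^V)$, and $Y=1$. With probability $1-p$, let $X=\perp$. Otherwise draw $(k,i)$ uniformly from $[M]\times[N]$, and let $X=(k,\text{row }i\text{ of }\Xi^k)$.

A tuple $\mathbf w=(w_1,\dots,w_M)$ of nodes at depth $s\in\{1,\dots,t\}$ defines the feature
$$g_{\mathbf w}(\perp)=4sap,\qquad g_{\mathbf w}(k,\xi)=a\,\xi(w_k).$$
The first candidates are the tuples of children of the root. After $\mathbf w$, the candidates are the tuples of children of its nodes. After depth $t$, only the zero feature is offered.

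The selector takes linear combinations of the selected features, with nonnegative weights summing to at most $1$. Neither the selector nor the candidate sets depend on the arrays.

**4. Admissibility.** Fix the arrays and a path. Within each group $k$, the candidates are thresholds outside fewer than $t$ dead rows. If $U$ sample points fall in dead rows, there are at most $(n+1)^M2^U$ restrictions. Since $\mathbb E2^U\le(1+t/N)^n\le e$, the entropy is at most $M\log(n+1)+1\le b$.

By contraction and convexity, $\mathfrak R_m(\mathcal Q_\pi)$ is at most twice the complexity of the class consisting of $0$, the selected features and the candidates. For $m\le n$, we bound this by four contributions, using (14).

- Values at $\perp$ lie in $[0,1/16]$ and contribute at most $1/(16\sqrt m)$.
- Away from $\perp$, the selected features contribute at most $a\sqrt{2p\log(t+1)/m}\le1/(16\sqrt m)$, by Massart's lemma.
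- The thresholds contribute at most $2a\sqrt{pM/m}$, by Doob's inequality in each group and Jensen's inequality.
- The candidates' dead rows contribute at most $apt/N\le a\sqrt{pM/m}$.

Twice their sum is at most $\bigl(\frac14+6\sqrt{d/512}\bigr)/\sqrt m\le\sqrt{d/m}$. So every realization is admissible.

**5. The gains.** The function $\psi(u)=(1-u)^2$ has slope in $[-2,-1]$ on $[0,\frac12]$. At depth $s\le t$, suppose weight $\beta$ is moved from the latest feature to earlier features or to $0$. The risk at $\perp$ rises by at least $(1-p)4\beta ap\ge2\beta ap$. The risk elsewhere falls by at most $2\beta ap$. Hence the latest feature alone is optimal, and
$$r_{\mathcal H_F}(\pi)=(1-p)\psi(4sap)+p-p(2a-a^2)\,\mu(\mathbf w).$$
Here $\mu(\mathbf w)$ is the fraction of ones in its $M$ columns, with $\mu=0$ at the root.

By Lemma 13(i), some candidate always has $\mu\ge1-t/N\ge7/8$. Stopping before $t$ selections therefore incurs regret at least $2ap-ap/4\ge ap$.

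A column of type $1$ has at most $t\le N/8$ ones. So if at most $M/2$ nodes of a selected tuple have type greater than $1$, then $\mu(\mathbf w)\le5/8$. That step has regret at least $ap/4$.

**6. Final assembly.** Condition on the sampled indices, the sampled rows and the procedure's random bits. This fixes its output, however far it looks ahead. Extend a stopped path arbitrarily to depth $t$.

Apply Lemma 13(ii) to each of the independent arrays. With conditional probability at least $3/4$, the number of chosen nodes of type greater than $1$ is at most the number of sample points other than $\perp$. The latter has mean $Mt/8$, so it is at most $Mt/2$ with probability at least $3/4$.

With probability at least $1/2$, some step therefore has at most $M/2$ such nodes. By Step 5, whether or not the procedure stops early,
$$\mathbb E\mathcal R_{\rm path}\ge ap/8=\varepsilon_0/1024.$$
No logarithm is lost when $b=\infty$.

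For the fixed-grammar claim in Remark 9, let $b=\infty$. Add a distinct integer to each feature, and offer all features at every step. Let the selector read the integer parts, keep the longest legal initial path, and combine its fractional parts as above. The Rademacher bounds are unchanged. A first illegal selection has gain zero and costs the same as stopping, so the same lower bound holds. ■
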